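\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hh}{\widehat{h}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Variance Breakdown\\ for Huber $(M)$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cF_\eps$ be the class of $\eps$-contaminated standard normal laws, and let
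$I^*$ be the least Fisher information in that class. For a location parameter,
Huber showed that the minimax asymptotic variance is $1/I^*$.
For regression with Gaussian predictors and $n/p\to m\in(1,\infty)$, Donoho and
Montanari found that the per-coordinate asymptotic variance $V_m$ of the Huber
estimator with threshold $\lambda$ satisfies
\[
 \inf_{\lambda}\sup_{F\in\cF_\eps}V_m(\psi_\lambda,F)=
 \begin{cases} 1/(I^*-1/m), & mI^*>1,\\ \infty, & mI^*\le 1.\end{cases}
\]

We give a short proof. In standard units the two fixed-point equations for $V_m$
have almost the same right-hand side. Comparing them gives the upper bound, and
one passage to the limit gives the lower bound, the uniqueness of the minimax
threshold and the breakdown. The original argument assumes $m>m_0(\eps)$; this one
covers every $m>1$. It also yields the minimax threshold in closed form,
\[
 \lambda^*=\kappa^*\sqrt{1-1/(mI^*)},
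\]
where $\kappa^*$ is Huber's threshold for location. For completeness, the
fixed-point equations are themselves derived from Gordon's comparison inequality.
\end{abstract}

\section{Introduction}

In 1964 Huber \cite{Hub64} posed robust estimation as a game and solved it exactly.
In 1973 he asked what becomes of the theory when the number of parameters grows with
the sample size \cite{Hub73}. For proportional growth, Donoho and Montanari
\cite{DM15} found the value of the game for Huber's estimator. Their answer differs
from the classical one by a single subtraction, and this paper gives a
correspondingly short derivation of it.

\subsection{Huber $(M)$-estimates of Regression}

We observe $Y=\bX\theta_0+W$. The $n\times p$ matrix $\bX$ has i.i.d.\ $N(0,1/n)$
entries, and the errors $W_1,\dots,W_n$ are i.i.d.\ with law $F$, independent of $\bX$.
For $\lambda>0$ put
\[
 \psi_\lambda(x)=\max\{-\lambda,\min(x,\lambda)\},\qquad
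 \rho_\lambda(x)=\int_0^x\psi_\lambda=\max_{|u|\le\lambda}\,(ux-u^2/2).
\]
The Huber estimator $\htheta^\lambda$ minimizes
$\sum_i\rho_\lambda((Y-\bX\theta)_i)$ over $\theta\in\reals^p$.

\subsection{Minimax Robustness for Fixed $p$}

Fix $\eps\in(0,1)$. The class $\cF_\eps$ consists of the laws $(1-\eps)\Phi+\eps H$,
where $\Phi$ is standard normal and $H$ is arbitrary. Its members with finite second
moment form the subclass $\cF_\eps^2$. Write $F^*_\eps$ for Huber's least informative
law and $I^*=I(F^*_\eps)$ for its Fisher information. In the classical theory the
minimax variance is $1/I^*$, and it is attained by $\psi_{\kappa^*}$ for a threshold
$\kappa^*=\kappa^*(\eps)$ recalled in Section~\ref{sec:classical}.

\subsection{High-Dimensional Asymptotics}

From now on $n,p\to\infty$ with $n/p\to m\in(1,\infty)$. The payoff is the almost sure limit
\begin{equation}\label{eq:V}
 V_m(\psi_\lambda,F)=\lim\, p^{-1}\|\htheta^\lambda-\theta_0\|_2^2 .
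\end{equation}
For $F\in\cF^2_\eps$ it equals the per-coordinate asymptotic variance
$\lim p^{-1}\Tr\Var(\htheta^\lambda)$. It is determined by two scalar equations
(Proposition~\ref{prop:fp}), found by El Karoui, Bean, Bickel, Lim and Yu \cite{EBBLY13}
and proved for strongly convex losses in \cite{DM16}.\footnote{For the Huber loss,
\cite[Theorem 2.2]{DM15} quotes the equations from an unpublished companion paper.
Convergence in probability now follows from Thrampoulidis, Abbasi and Hassibi
\cite{TAH18}, together with the existence and uniqueness theorem of Bellec and
Koriyama \cite{BK23}. We assume none of these results: the Appendix proves what we need.}

\subsection{Variance Breakdown}

Define
\begin{equation}\label{eq:star}
 \cV^*=\frac{1}{I^*-1/m},\qquad
 \lambda^*=\kappa^*\sqrt{1-\frac1{mI^*}}\qquad\text{if } mI^*>1,
\end{equation}
and set $\cV^*=\infty$ if $mI^*\le1$. The main result of Donoho and Montanari
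\cite[Corollary 5.6]{DM15} is that
\[
 \inf_\lambda\sup_{F}V_m(\psi_\lambda,F)=\cV^*,
\]
with exactly one minimax threshold when $\cV^*$ is finite. So no tuning keeps the
variance bounded once $mI^*\le1$. This is a breakdown of variance in the sense of \cite{DH83}.

Their proof is the only one we know of. Starting from the scalar equations, it builds
a state evolution with a floating threshold, dominates it by a least-favorable
evolution, and solves the minimax problem for the latter. It then transfers the solution
to fixed thresholds through a calibration map. That map has to be monotone, which is
shown for $m$ larger than some $m_0(\eps)$ \cite[Lemma 5.3]{DM15}. The breakdown phase
is handled by a separate argument about star-shaped maps.

We start from the same equations and need none of these steps. We keep three things
from \cite{DM15}: the noise level $\sigma$, the envelopes $\bA,\bB$ of the numerator and
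denominator moments in Huber's variance formula, and the contamination at $\pm\mu$.
The new step is to use the inequality $\bA\le\bB$, valid below $\kappa^*$, to compare
the two equations with each other. The result, Theorem~\ref{thm:main}, holds for all $m>1$.

\subsection{Illustration}

For $m=2$, formula \eqref{eq:star} gives the values below. The last column agrees with
\cite[Table 1]{DM15}. The minimax threshold is much smaller than the classical one,
and it tends to zero at the breakdown point $\eps\approx0.192$.
\begin{center}
\begin{tabular}{c|cccc}
$\eps$ & $\kappa^*$ & $I^*$ & $\lambda^*$ & $\cV^*$\\ \hline
0.05 & 1.40 & 0.796 & 0.85 & 3.38\\
0.10 & 1.14 & 0.671 & 0.58 & 5.84\\
0.15 & 0.98 & 0.572 & 0.35 & 13.9
\end{tabular}
\end{center}

\section{Reminders}

Throughout, $Z$ is standard normal with density $\phi$. In scalar expectations, $W$
denotes a variable with law $F$, independent of $Z$. Both statements in this section
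are proved in the Appendix.

\subsection{The Classical Minimax Problem}\label{sec:classical}

For $\kappa\ge0$ let
\[
 \bA(\kappa)=(1-\eps)\,\E\psi_\kappa^2(Z)+\eps\kappa^2,\qquad
 \bB(\kappa)=(1-\eps)\,\prob\{|Z|\le\kappa\}.
\]
If the law of $T$ is in $\cF_\eps$, then $|\psi_\kappa|\le\kappa$ gives the first of
\begin{equation}\label{eq:env}
 \E\psi_\kappa^2(T)\le\bA(\kappa),\qquad \prob\{|T|\le\kappa\}\ge\bB(\kappa),
\end{equation}
and discarding the contamination gives the second.

Huber's threshold $\kappa^*$ is the unique zero of the strictly decreasing function
\[
 D(\kappa)=(1-\eps)\,\E(|Z|-\kappa)_+-\eps\kappa ,
\]
and $F_\eps^*$ has density $(1-\eps)(2\pi)^{-1/2}e^{-\rho_{\kappa^*}}$ \cite{Hub64}.
Integration by parts gives
\[
 I^*=\int\psi_{\kappa^*}^2\,dF^*_\eps=\int\psi'_{\kappa^*}\,dF^*_\eps=\bB(\kappa^*).
\]

\begin{lemma}\label{lem:huber}
{\rm(a)} If $\kappa\le\kappa^*$, then $\bA(\kappa)\le\bB(\kappa)$.

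{\rm(b)} For all $\kappa>0$ we have $\bA(\kappa)/\bB(\kappa)^2\ge1/I^*$, with equality
exactly at $\kappa=\kappa^*$.
\end{lemma}

\subsection{The Fixed-Point Equations}

\begin{propo}\label{prop:fp}
Let $m>1$, $\lambda>0$ and $F\in\cF_\eps$. The equations
\begin{equation}\label{eq:fp}
 \frac{r}{1+r}\,\prob\{|W+\tau Z|\le\lambda(1+r)\}=\frac1m,\qquad
 \tau^2=m r^2\,\E\psi_\lambda^2\Big(\frac{W+\tau Z}{1+r}\Big)
\end{equation}
have a solution $\tau,r>0$. For any solution, the limit \eqref{eq:V} exists almost
surely and equals $m\tau^2$. If $F\in\cF_\eps^2$, then also
$p^{-1}\Tr\Var(\htheta^\lambda)\to m\tau^2$.
\end{propo}

\section{Least-Favorable Fixed Points}\label{sec:lf}

\subsection{Standard Units}

Given a solution of \eqref{eq:fp}, put
\[
 \sigma=\sqrt{1+\tau^2},\qquad T=\frac{W+\tau Z}{\sigma},\qquad
 \kappa=\frac{\lambda(1+r)}{\sigma},\qquad
 a=\E\psi_\kappa^2(T),\qquad b=\prob\{|T|\le\kappa\}.
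\]
Then $V_m(\psi_\lambda,F)=m(\sigma^2-1)$. The law of $T$ is again in $\cF_\eps$, because
$T$ is standard normal whenever $W$ is. The first equation in \eqref{eq:fp} says that
$r/(1+r)=1/(mb)$. The second says that $\tau^2=m\,(r/(1+r))^2\sigma^2a=\sigma^2a/(mb^2)$.
Equivalently,
\begin{align}
 \frac{\lambda}{\kappa\sigma}&=1-\frac1{mb},\label{eq:one}\\
 \frac1{\sigma^2}&=1-\frac ab\cdot\frac1{mb}.\label{eq:two}
\end{align}
We abbreviate $d=1-1/(mI^*)$. When $d>0$, formula \eqref{eq:star} reads
$\cV^*=m(1/d-1)$ and $\lambda^*=\kappa^*\sqrt d$.

\subsection{An Upper Bound}

Assume $d>0$, and distinguish two cases.\footnote{The first case parallels the easy half
of the proof of \cite[Theorem 5.4]{DM15}. The second replaces the monotonicity of the
calibration map.}
\begin{itemize}
\item Suppose $\kappa\ge\kappa^*$. Then $b\ge\bB(\kappa^*)=I^*$ by \eqref{eq:env}, so
\eqref{eq:one} gives $\lambda/\sigma\ge\kappa^*d$.
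\item Suppose $\kappa\le\kappa^*$. Then $a\le\bA(\kappa)\le\bB(\kappa)\le b$ by
\eqref{eq:env} and Lemma~\ref{lem:huber}(a). Comparing \eqref{eq:two} with \eqref{eq:one}
gives $1/\sigma^2\ge\lambda/(\kappa\sigma)$, so $\sigma\le\kappa^*/\lambda$.
\end{itemize}
At $\lambda=\lambda^*$ both bounds become $\sigma^2\le1/d$. We have proved the following.

\begin{lemma}\label{lem:upper}
Let $mI^*>1$. For every $\lambda>0$ and $F\in\cF_\eps$,
\[
 \sigma\le\max\Big\{\frac{\lambda}{\kappa^*d},\ \frac{\kappa^*}{\lambda}\Big\}.
\]
In particular, $V_m(\psi_{\lambda^*},F)\le\cV^*$.
\end{lemma}

\subsection{Distant Contamination}

Let $F_\mu=(1-\eps)\Phi+\frac\eps2(\delta_\mu+\delta_{-\mu})$, a member of $\cF_\eps^2$.
If the variance stays bounded as $\mu\to\infty$, the inequalities \eqref{eq:env} become
equalities in the limit. Then Lemma~\ref{lem:huber}(b) applies to \eqref{eq:two}, with
the following result.

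\begin{lemma}\label{lem:lower}
Let $\mu_j\to\infty$, let $\lambda_j>0$ be arbitrary, and suppose that
$V_m(\psi_{\lambda_j},F_{\mu_j})\to v<\infty$. Then $mI^*>1$ and $v\ge\cV^*$.
If $v=\cV^*$, a subsequence of $(\lambda_j)$ tends to $\lambda^*$.
\end{lemma}

\section{Minimax Variance of the Huber Estimator}

The last two lemmas give the theorem of Donoho and Montanari, with no restriction on $m$.

\begin{thm}\label{thm:main}
Let $\eps\in(0,1)$ and $m>1$, and define $\cV^*$ and $\lambda^*$ as in \eqref{eq:star}.
\begin{itemize}
\item If $mI^*>1$, then $V_m(\psi_{\lambda^*},F)\le\cV^*$ for every $F\in\cF_\eps$. Moreover,
\[
 \lim_{\mu\to\infty}V_m(\psi_{\lambda^*},F_\mu)=\cV^*,\qquad
 \liminf_{\mu\to\infty}V_m(\psi_\lambda,F_\mu)>\cV^*\quad\text{for every }\lambda\ne\lambda^* .
\]
So $\lambda^*$ is the unique minimax threshold.
\item If $mI^*\le1$, then $\inf_{\lambda>0}V_m(\psi_\lambda,F_\mu)\to\infty$ as $\mu\to\infty$.
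\end{itemize}
In both cases, whether $F$ ranges over $\cF_\eps$ or over $\cF_\eps^2$,
\[
 \inf_{\lambda>0}\,\sup_F\,V_m(\psi_\lambda,F)=\sup_F\,\inf_{\lambda>0}\,V_m(\psi_\lambda,F)=\cV^*.
\]
\end{thm}

The limit $\mu\to\infty$ corresponds to the improper least-favorable law of \cite{DM15}.
The minimax threshold is defined there as a recalibrated capping parameter times a
least-favorable noise level. These factors work out to $\kappa^*d$ and $d^{-1/2}$, so
their product is our $\lambda^*$.

\section{Discussion}

When $mI^*>1$, Lemma~\ref{lem:upper} bounds the worst-case variance for every
$\lambda>0$. Hence all Huber estimators have the same variance breakdown point. Tuning
affects only the size of the variance below it.

There is a close parallel with the Lasso, whose link to Huber regression is explained
in \cite[Section 6]{DM16}. The formula for $\cV^*$ is the analogue of the noise
sensitivity computed by Donoho, Maleki and Montanari \cite{DMM11}. For small noise,
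Oymak, Thrampoulidis and Hassibi \cite{OTH13} proposed a Lasso penalty of the same
square-root form as $\lambda^*$. Their analysis uses a sign change at the best penalty,
which is the counterpart of Lemma~\ref{lem:huber}(a).

As in \cite{DM15}, the design is Gaussian and the statistician is confined to Huber's
family. Other losses can do better in high dimensions \cite{BBEY13}, and we make no
claim about the minimax variance over all $(M)$-estimators.

\section*{Appendix: Proofs}

The first three proofs complete the passage from the equations \eqref{eq:fp} to
Theorem~\ref{thm:main}, which is the part carried out in \cite{DM15}. The last proof
establishes the equations.

\subsection*{Proof of Lemma \ref{lem:huber}}

Stein's identity gives $\prob\{|Z|\le\kappa\}=\E Z\psi_\kappa(Z)$. Also
$\psi_\kappa(z)(z-\psi_\kappa(z))=\kappa(|z|-\kappa)_+$. Hence $\bB-\bA=\kappa D$.
This proves (a), and shows that $\bA(\kappa^*)=\bB(\kappa^*)=I^*$.

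Next, $\bA'=2\kappa(1-\bB)$, $\bB'=2(1-\eps)\phi$ and $D=\bB'-\kappa(1-\bB)$.
Substituting $\bA'=2(\bB'-D)$ and $\bA=\bB-\kappa D$, we get
\[
 \big(\bA/\bB^2\big)'=-2D\,(\bB-\kappa\bB')/\bB^3 .
\]
The function $\bB$ is strictly concave and vanishes at $0$, so $\bB>\kappa\bB'$ for
$\kappa>0$. The derivative therefore has the sign of $\kappa-\kappa^*$, which proves (b).\qed

\subsection*{Proof of Lemma \ref{lem:lower}}

Index the quantities of Section~\ref{sec:lf} by $j$. Then
$\sigma_j\to\sigma=\sqrt{1+v/m}$, so the contaminated part
$(\pm\mu_j+\tau_jZ)/\sigma_j$ of $T_j$ tends to infinity in absolute value. If $\kappa_j$
were unbounded, $a_j$ would be unbounded too. But \eqref{eq:two} gives $a_j<mb_j^2\le m$.
So along a subsequence $\kappa_j\to\kappa<\infty$, and then $a_j\to\bA(\kappa)$ and
$b_j\to\bB(\kappa)$. Here $\kappa>0$, since \eqref{eq:one} gives $b_j>1/m$.
By \eqref{eq:two} and Lemma~\ref{lem:huber}(b),
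\[
 0<\frac1{\sigma^2}=1-\frac{\bA(\kappa)}{m\bB(\kappa)^2}\le d .
\]
Thus $mI^*>1$ and $v\ge m(1/d-1)=\cV^*$. Equality forces $\kappa=\kappa^*$ and
$\sigma=d^{-1/2}$. In that case \eqref{eq:one} gives
$\lambda_j\to\kappa^*\sigma d=\lambda^*$ along the subsequence.\qed

\subsection*{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:lower}, applied to nearly optimal thresholds $\lambda_j$, gives
$\liminf_{\mu\to\infty}\inf_\lambda V_m(\psi_\lambda,F_\mu)\ge\cV^*$. Hence
$\inf\sup\ge\sup\inf\ge\cV^*$, and the case $mI^*\le1$ is complete. If $mI^*>1$,
Lemma~\ref{lem:upper} supplies the matching upper bound at $\lambda^*$. The strict
inequality for $\lambda\ne\lambda^*$ is Lemma~\ref{lem:lower} with $\lambda_j\equiv\lambda$.\qed

\subsection*{Proof of Proposition \ref{prop:fp}}

We specialize to Huber's loss the comparison method of Stojnic \cite{Sto13} and of
\cite{TOH15,TAH18}. Step 2 uses a dual form of the variational problem in \cite{BK23}.

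The outside tool is Gordon's inequality \cite{Gor88}, in the form given in \cite{TOH15}
(see also \cite[(16) and (21)]{TOH14}). Let $G\in\reals^{n\times p}$, $g\in\reals^n$ and
$\xi\in\reals^p$ have independent standard normal entries. Let $S\subset\reals^p$ and
$C\subset\reals^n$ be compact, let $f$ be continuous on $C$, and put
\[
 P=\min_{h\in S}\max_{u\in C}\big[u^\sT Gh+f(u)\big],\qquad
 Q=\min_{h\in S}\max_{u\in C}\big[\|h\|\,g^\sT u+\|u\|\,\xi^\sT h+f(u)\big].
\]
\emph{Then $\prob\{P<c\}\le2\prob\{Q\le c\}$ for every real $c$. If $S$ and $C$ are convex
and $f$ is concave, then also $\prob\{P>c\}\le2\prob\{Q\ge c\}$.}

Below, $\gamma=1/m$, and $\|\cdot\|$ is the Euclidean norm of a vector or the $L^2$ norm
of a scalar random variable. ``With high probability'' means outside an event whose
probability is exponentially small in $n$.

\paragraph{Step 1: a solution exists.}
Fix $t>0$. As $r$ runs over $(0,\infty)$, the variable
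$\min\{\frac r{1+r}|W+tZ|,\,r\lambda\}$ increases strictly from $0$ to $|W+tZ|$, and
$\|W+tZ\|\ge t$. So there is a unique $r_t>0$, continuous in $t$, such that
\begin{equation}\label{eq:rt}
 r_t\|U_t\|=t\sqrt\gamma,\qquad\text{where } U_t=\psi_\lambda\Big(\frac{W+tZ}{1+r_t}\Big).
\end{equation}
This is the second equation in \eqref{eq:fp} at $(t,r_t)$. Let $q(t)$ be the left side of
the first. As $t\to0$ we have $r_t\to0$, because $\prob\{W\ne0\}>0$; hence $q(t)\to0$.
As $t\to\infty$ we have $r_t\ge t\sqrt\gamma/\lambda\to\infty$. With
$k_t=\lambda(1+r_t)/t$, equation \eqref{eq:rt} reads
$\E\psi_{k_t}^2(Z+W/t)=\gamma(1+1/r_t)^2$. By monotonicity in the threshold, $k_t$ tends
to the root $k$ of $\E\psi_k^2(Z)=\gamma$. Therefore
\begin{equation}\label{eq:k}
 q(t)\to\prob\{|Z|\le k\}=\E Z\psi_k(Z)>\E\psi_k^2(Z)=\gamma .
\end{equation}
By continuity, $q(\tau)=\gamma$ for some $\tau>0$. Fix any such $\tau$.

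\paragraph{Step 2: $\tau$ is the strict minimizer of a scalar function.}
Put
\[
 J(t,U)=\E\big[U(W+tZ)-U^2/2-\rho_\lambda(W)\big]-t\sqrt\gamma\,\|U\|,\qquad L(t)=J(t,U_t).
\]
For $U=U_s$ the integrand is $O(1+|Z|)$, since $U_sW-U_s^2/2=\rho_\lambda(W)$ whenever
$|W|>\lambda(1+r_s)+s|Z|$. So no moment of $W$ is needed.

Write $x=W+tZ$. The definition of $U_t$ gives $(x-(1+r_t)U_t)(u-U_t)\le0$ for all
$|u|\le\lambda$. Equivalently,
\begin{equation}\label{eq:pt}
 ux-u^2/2\ \le\ U_tx-U_t^2/2+r_tU_t(u-U_t)-(u-U_t)^2/2 .
\end{equation}
Set $u=U_\tau$ and take expectations. Cauchy--Schwarz and \eqref{eq:rt} give
$J(t,U_\tau)\le L(t)-\|U_t-U_\tau\|^2/2$. By Stein's identity,
$\E ZU_\tau=\tau q(\tau)/r_\tau=\sqrt\gamma\,\|U_\tau\|$, so $J(t,U_\tau)=L(\tau)$ for all $t$.
If $t\neq\tau$, then $U_t$ and $U_\tau$ have opposite signs with positive probability. Hence
\begin{equation}\label{eq:strict}
 L(t)>L(\tau)\qquad\text{for all } t>0,\ t\ne\tau .
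\end{equation}

\paragraph{Step 3: the squared error converges.}
Put $G=-\sqrt n\,\bX$. Then $\hh=(\htheta^\lambda-\theta_0)/\sqrt n$ minimizes the convex function
\[
 R(h)=\frac1n\sum_i\big[\rho_\lambda((W+Gh)_i)-\rho_\lambda(W_i)\big]
     =\frac1n\max_{u\in C}\big[u^\sT Gh+f(u)\big],
\]
where $C=[-\lambda,\lambda]^n$ and $f(u)=u^\sT W-\|u\|^2/2-\sum_i\rho_\lambda(W_i)$.
Take $S=\{h:\|h\|\in\cT\}$ for a compact set $\cT\subset[0,\infty)$. In $Q$, the direction
$-\xi$ is the best choice of $h$ for all $u$ at once. So $Q/n=\min_{\cT}L_n$, where
\[
 L_n(t)=\frac1n\max_{u\in C}\big[t\,g^\sT u-t\|\xi\|\,\|u\|+f(u)\big]
\]
is convex in $t$.

For $t>0$ let $u^t$ have entries $\psi_\lambda((W_i+tg_i)/(1+r_t))$. Summing
\eqref{eq:pt} over the coordinates and using Cauchy--Schwarz, we see that the choice
$u=u^t$ attains $L_n(t)$ up to an error of at most
$\lambda\,\big|r_t\|u^t\|-t\|\xi\|\big|/\sqrt n$. This error bound and the value at $u^t$ are
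continuous functions of $p/n$ and of averages of i.i.d.\ subexponential variables.
Their limits are $0$, by \eqref{eq:rt}, and $L(t)$. By Chernoff's bound, for fixed
$t,\eta>0$ we have $|L_n(t)-L(t)|<\eta$ with high probability.

Fix $0<\delta<\tau$ and let $3\eta=\min_\pm L(\tau\pm\delta)-L(\tau)$, which is positive by
\eqref{eq:strict}. With high probability $L_n(\tau)<L(\tau)+\eta$ and
$L_n(\tau\pm\delta)>L(\tau)+2\eta$. By convexity the last bound extends to $[0,\tau-\delta]$.
Apply the comparison conditionally on $W$, first with $\cT=[0,\tau+\delta]$ and then with
$\cT=[0,\tau-\delta]\cup\{\tau+\delta\}$. With high probability,
\[
 \min_{\|h\|\le\tau+\delta}R(h)\ \le\ L(\tau)+\eta\ <\ L(\tau)+2\eta\ \le
 \min_{\|h\|\le\tau-\delta\ \text{or}\ \|h\|=\tau+\delta}R(h).
\]
Since $R$ is convex, every global minimizer then satisfies $|\,\|\hh\|-\tau|<\delta$.
By Borel--Cantelli, $p^{-1}\|\htheta^\lambda-\theta_0\|^2=(n/p)\|\hh\|^2\to m\tau^2$ almost surely.

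\paragraph{Step 4: the variance converges.}
Let $F\in\cF^2_\eps$. It suffices to show, for large $n$, that $\|\hh\|^2$ is uniformly
integrable and that $\E\hh=0$. From $R(\hh)\le0$ and
$\lambda|x|-\lambda^2/2\le\rho_\lambda(x)\le\lambda|x|$ we get
\[
 \|\hh\|\le\frac{2\|W\|_1/n+\lambda/2}{N},\qquad N=\min_{\|h\|=1}\frac{\|Gh\|_1}{n}.
\]
The numerator is independent of $N$. Its square is uniformly integrable, because
$(\|W\|_1/n)^2\le n^{-1}\sum_iW_i^2$. So it is enough to bound $\E N^{-4}$.
Apply the comparison with $S$ the unit sphere, $C=[-k,k]^n$ and $f=0$, and bound $Q$ below
by choosing $u=\psi_k(g)$. By \eqref{eq:k}, $N$ exceeds a positive constant with high
probability. Also $N^{-2}\le n^2\Tr(G^\sT G)^{-1}$, and each diagonal entry of
$(G^\sT G)^{-1}$ has law $1/\chi^2_{n-p+1}$. So $\E N^{-8}$ grows at most polynomially, and
Cauchy--Schwarz on the exceptional event gives $\E N^{-4}=O(1)$.

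Finally, the minimizer is almost surely unique. At a minimizer, let $K$ index the
residuals lying in $(-\lambda,\lambda)$. Stationarity puts a signed sum
$\sum_{i\notin K}\pm G_i$ of rows in the span of $\{G_i:i\in K\}$. For each fixed $K$ with
$|K|<p$ and each choice of signs, this has probability zero. So almost surely $|K|\ge p$,
the rows in $K$ span $\reals^p$, and $R$ is strictly convex near the minimizer.
Replacing $G$ by $-G$ now replaces $\hh$ by $-\hh$, whence $\E\hh=0$.\footnote{One may
instead take the variance conditionally on $\bX$. Almost surely $N$ is eventually bounded
below, so the same argument shows that the conditional mean squared error tends to
$m\tau^2$. This bounds the conditional variance, with equality for symmetric $F$ such as
$F_\mu$. So Theorem~\ref{thm:main}, over $\cF^2_\eps$, also holds for the upper limit of the
conditional variance.}\qed

\end{document}
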